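\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\ou}{\overline{u}}
\newcommand{\uu}{\underline{u}}
\newcommand{\oU}{\overline{U}}
\newcommand{\oH}{\overline{H}}
\newcommand{\uH}{\underline{H}}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Vibrating discontinuities and the selection of Ishii solutions
of convex superlinear Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

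\begin{document}
\maketitle

\begin{abstract}
We ask which Ishii solution of a discontinuous Hamilton-Jacobi-Bellman equation is selected by
vanishing viscosity when the discontinuities vibrate with vanishing amplitude. The Hamiltonians are
convex and have superlinear power growth, uniformly in space. Suppose that a hyperplane of
discontinuity moves back and forth at constant speed $\eta$. If the amplitude is large compared
with the viscosity, the limit is the intermediate value function $U^\eta$ of Chasseigne, Reis and
Sastre-Gomez, and no motion of speed at most $\eta$ gives a smaller limit. If the amplitude is
small compared with the viscosity, the limit is the maximal solution. We then treat junctions of any
codimension. When they are simple, meaning that $d$ phases meet transversally in codimension $d-1$,
every vibration which is fast in a precise sense selects the minimal solution. This covers Brownian
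transport noise of intensity $\e$ with viscosity $o(\e^2)$. For conical junctions defined by a
maximum of linear forms, simplicity is also necessary: at any other such junction, for instance a
cross, no sequence of vibrations and positive viscosities selects the minimal solution for all
Hamiltonians.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For a continuous Hamiltonian, the viscosity solution does not depend on the small perturbation used
to construct it; see \cite{CIL}. When the Hamiltonian jumps in the space variable, Ishii's
definition \cite{Is} is still stable but no longer gives uniqueness, so that different perturbations
may select different solutions. The book \cite{BC} is the general reference on this subject. We
study here a very simple perturbation: a small motion of the discontinuities.

\medskip

\noindent\textsc{Two domains} ---
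Let $\Omega_1=\{x_N>0\}$, $\Omega_2=\{x_N<0\}$ and $\HH=\{x_N=0\}$, and consider
\begin{equation}\label{stat}
 \lambda u+H_i(x,Du)=0\quad\text{in }\Omega_i,
\end{equation}
with convex Hamiltonians and Ishii's conditions on the interface. Barles, Briani and Chasseigne
\cite{BBC} showed that all solutions lie between two value functions. In both control problems a
trajectory may slide on $\HH$ by mixing a velocity $v_1$ from $\Omega_1$ with a velocity $v_2$ from
$\Omega_2$. The minimal solution $U^-$ allows every mixture. The maximal solution $U^+$ allows only
the \emph{regular} ones, $v_1\cdot e_N\le0\le v_2\cdot e_N$. The remaining, \emph{singular},
mixtures are unstable equilibria. Both functions are flux-limited solutions \cite{IM,BBCI}.
Vanishing viscosity converges to $U^+$ \cite{IN,BBCI}, and Filippov's smoothing of the Hamiltonian
converges to $U^-$ \cite{BBC}.

Chasseigne, Reis and Sastre-Gomez \cite{CRS} extended the control approach to unbounded controls.
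They also placed between $U^-$ and $U^+$ a family of Ishii solutions $U^\eta$, defined by the
constraint
\begin{equation}\label{eta}
 v_1\cdot e_N\le\eta,\qquad v_2\cdot e_N\ge-\eta\qquad\text{on }\HH .
\end{equation}
In their work $\eta$ is an interpolation parameter. It has the dimension of a speed, and our
starting point is to look for something that moves at this speed.

\medskip

\noindent\textsc{Higher codimension} ---
When several phases $\Omega_i$ meet along strata of higher codimension, the value function $U^-$
which allows all mixtures is the \emph{stratified solution} of \cite{BH,BC15,BC}. It is the
reference solution of that theory. Since it uses unstable equilibria, viscosity alone does not
select it in general, even for two domains. It is natural to ask whether another small perturbation
of the dynamics can restore it in the presence of viscosity.

\medskip

\noindent\textsc{Main results of the paper} ---
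Write $H=H_i$ in $\Omega_i$. Given a continuous path $w:\R\to\R^N$ and $\nu\ge0$, we consider
bounded solutions of
\begin{equation}\label{E}
 -\partial_tu+\lambda u+H\big(x+w(t),Du\big)=\nu\Delta u\qquad\text{in }\R\times\R^N,
\end{equation}
and we let $w\to0$ locally uniformly and $\nu\to0$. In the variable $x+w(t)$ the discontinuities
are fixed and the equation contains the transport term $-\dot w\cdot Du$. For a Brownian path this
is a Stratonovich transport noise. Throughout, the $H_i$ are continuous, convex in $p$, and grow like
$|p|^q$ with $q>1$, uniformly in $x$. We prove three results.

\smallskip

\noindent\textit{1. For two half-spaces and $\nu>0$, let the interface move back and forth at
constant speed $\eta$ with amplitude $h$. The solutions converge to $U^\eta$ if $\nu/h\to0$, and to
$U^+$ if $h/\nu\to0$. No motion of speed at most $\eta$ gives a limit below $U^\eta$}
(Theorem~\ref{thm:two} and Corollary~\ref{cor:wave}).

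\smallskip

\noindent\textit{2. For a simple $C^1$ partition, with junctions of any codimension, the solutions
converge to $U^-$ as soon as no curve of bounded speed can follow the moving interfaces at the scale
of the viscosity} (Theorem~\ref{thm:simple}). \textit{This applies to $w=\e W$, where $W$ is a
fractional Brownian motion of index $\theta$, when $\nu=o(\e^{1/(1-\theta)})$. For two half-spaces
this threshold is sharp} (Corollary~\ref{cor:noise}).

\smallskip

\noindent\textit{3. At a conical junction which is defined by a maximum of linear forms and is not
simple, there are two quadratic Hamiltonians for which no sequence of paths and positive
viscosities selects $U^-$ in both problems} (Theorem~\ref{thm:nogo}).

\smallskip

A partition is \emph{simple} if $d$ phases meet only transversally, in codimension $d-1$. A triple
point in the plane is simple and a cross is not. The last two results give an exact criterion for
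these conical junctions (Corollary~\ref{cor:iff}). The first shows that the vanishing viscosity
limit is unstable under arbitrarily small motions of the interface, and that each $U^\eta$ is
itself a viscous limit. Under our assumptions it also yields the convergence $U^\eta\to U^+$ as
$\eta\to0$, which \cite{CRS} leaves open for unbounded controls.

The mechanism is the following. A singular mixture cannot be used at an interface at rest, because
a particle which enters $\Omega_1$ with $v_1\cdot e_N>0$ never comes back. An interface moving
faster than the particle overtakes it, and sliding is replaced by a sequence of transversal
crossings. At a simple junction we find such orbits by a degree argument and an induction on the
codimension. At other junctions a convex Lyapunov function shows that one vibration cannot produce
two different mixtures of the phases having the same mean.

We do not identify the limit in the critical regime $\nu\sim h$, nor at junctions which are not
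simple. For vibrations of bounded but non-constant speed we only obtain bounds. Unlike \cite{CRS},
we do not allow the data to grow in $x$.

\medskip

\noindent\textsc{Related work} ---
The use of fast oscillations, or dither, to smooth a discontinuous feedback is classical \cite{ZS}.
Bass and Burdzy \cite{BB} studied the exceptional orbit which stays near a Brownian interface under
a repelling drift, and our shooting argument produces orbits of this kind. Sliding along an
intersection of switching surfaces is known to depend on the regularization \cite{AS,JKS}. Effective
junction conditions were obtained through cell problems in \cite{GIM}, for time-periodic
junctions, and in \cite{AOT}, for interfaces oscillating in space. Selection by vanishing transport
noise was studied for linear equations in \cite{AF} and proposed for conservation laws with
irregular flux in \cite{GM}; see also \cite{FO}. Our lower bound combines the perturbed test
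functions of \cite{Ev} with the tangential regularization and the choice of normal slopes used in
\cite{BBC,IM,BBCI}.

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Main assumptions}

We fix $\lambda>0$ and write $\langle x\rangle=(1+|x|^2)^{1/2}$. The partition is described by
functions $\psi_1,\dots,\psi_n\in C^1(\R^N)$:
$$
 I(x):=\{i:\psi_i(x)=\max_j\psi_j(x)\},\qquad \Omega_i:=\{x:I(x)=\{i\}\},\qquad
 \Gamma:=\{x:\#I(x)\ge2\}.
$$
We use the following hypotheses. The first is assumed everywhere.
\begin{itemize}
\item[(HA)] Each $H_i:\R^N\times\R^N\to\R$ is continuous and convex in $p$. There are $q>1$ and
 $K\geq 1$ such that $K^{-1}|p|^q-K\le H_i(x,p)\le K(1+|p|^q)$.
\item[(HB)] The partition is \textbf{simple}: for every $x$, the vectors $D\psi_i(x)$,
 $i\in I(x)$, are affinely independent.
\end{itemize}
By (HA), each $H_i$ is Lipschitz in $p$ on bounded sets, uniformly in $x$. The \textbf{two-domain
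case} is $n=2$, $\psi_1=x_N$, $\psi_2=-x_N$. It satisfies (HB), and $\Gamma=\HH$.

\subsection{The control problem}

The Lagrangians $L_i(x,v):=\sup_p\{-v\cdot p-H_i(x,p)\}$ are continuous and convex in $v$. They
satisfy $L_i\ge-K$ and grow like $|v|^{q'}$, where $q'=q/(q-1)$.

A \textbf{control at $x$} is a family $a=(\mu_i,v_i)_{i\in I(x)}$, where $\mu$ is a probability
vector and $v_i\in\R^N$. Its dynamic and its cost are
$$
 b(a):=\sum_i\mu_iv_i,\qquad l(x,a):=\sum_i\mu_iL_i(x,v_i).
$$
It is \textbf{tangent} if $D\psi_i(x)\cdot b(a)$ does not depend on $i\in I(x)$.

A \textbf{trajectory} is a locally absolutely continuous curve $X$, together with a measurable
choice of controls $a(t)$ at $X(t)$ such that $\dot X=b(a)$ a.e. The control $a(t)$ is tangent for
a.e.\ $t$, because the derivative of $(\psi_i-\psi_j)(X)$ vanishes a.e.\ on its zero set. We define
\begin{equation}\label{value}
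 U^-(x):=\inf\Big\{\int_0^\infty e^{-\lambda t}\,l(X(t),a(t))\,dt:\ (X,a)\text{ trajectory},\
 X(0)=x\Big\}.
\end{equation}

In the two-domain case, an \textbf{$\eta$-control} at $x\in\HH$ is a tangent control which satisfies
\eqref{eta}. For $\eta\in[0,\infty]$, we define $U^\eta$ by restricting \eqref{value} to
trajectories which use $\eta$-controls at a.e.\ time spent on $\HH$. Thus $U^\infty=U^-$ and
$U^0=:U^+$. These are the value functions of \cite{CRS}, written with the velocity as control and
with absolutely continuous trajectories. All of them are bounded and Lipschitz, as one sees by
following segments at unit speed.

\subsection{Hamiltonians}

Ishii's conditions involve
$$
 \uH(x,p):=\min_{i\in I(x)}H_i(x,p),\qquad \oH(x,p):=\max_{i\in I(x)}H_i(x,p),
$$
which are respectively lower and upper semicontinuous. In the two-domain case we also need a
tangential Hamiltonian. For $\eta<\infty$ and $x,p'\in\HH$, set
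\begin{equation}\label{G}
 G^\eta(x,p'):=\min_{s\in\R,\ \kappa_1,\kappa_2\ge0}\max\Big\{
 H_1\big(x,p'+(s+\kappa_1)e_N\big)+\eta\kappa_1,\
 H_2\big(x,p'+(s-\kappa_2)e_N\big)+\eta\kappa_2\Big\}.
\end{equation}
By (HA), minimizers exist and stay bounded when $p'$ does. Hence $G^\eta$ is continuous, convex in
$p'$, and bounded for bounded $p'$, uniformly in $x$.

\begin{lemma}\label{lem:dual}
For all $x,p'\in\HH$ there is an $\eta$-control $a$ at $x$ with
$G^\eta(x,p')=-b(a)\cdot p'-l(x,a)$. Consequently $\lambda U^\eta+G^\eta(x,D'U^\eta)\le0$ a.e.\ on
$\HH$, where $D'$ is the tangential gradient. Moreover $\lambda U^\eta+H_i(x,DU^\eta)\le0$ a.e.\ in
$\Omega_i$.
\end{lemma}

\begin{proof}
Let $(s,\kappa_1,\kappa_2)$ be a minimizer in \eqref{G}, and let $p_1,p_2$ be the corresponding
arguments of $H_1,H_2$. The optimality conditions give a probability vector $\mu$, carried by the
indices which achieve the maximum, and vectors $v_i\in-\partial_pH_i(x,p_i)$ such that
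$$
 (\mu_1v_1+\mu_2v_2)\cdot e_N=0,\qquad \mu_1(\eta-v_1\cdot e_N)\ge0,\qquad
 \mu_2(\eta+v_2\cdot e_N)\ge0 .
$$
The two inequalities are equalities when $\kappa_1>0$ and $\kappa_2>0$ respectively. Since
$H_i(x,p_i)=-v_i\cdot p_i-L_i(x,v_i)$, we get
$$
 G^\eta(x,p')=\sum_i\mu_i\big(H_i(x,p_i)+\eta\kappa_i\big)=-b(a)\cdot p'-l(x,a).
$$
Replacing $v_i$ by $0$ if $\mu_i=0$, we obtain an $\eta$-control. The inequalities for $U^\eta$
follow from dynamic programming with constant controls, at points where $U^\eta$, or its restriction
to $\HH$, is differentiable.
\end{proof}

\subsection{Viscosity solutions}

Test functions are $C^1$ in $t$ and $C^2$ in $x$. A bounded upper semicontinuous function $u$ is a
\textbf{subsolution} of \eqref{E} if
$$
 -\partial_t\phi+\lambda u+\uH(x+w(t),D\phi)\le\nu\Delta\phi
$$
at every local maximum of $u-\phi$. \textbf{Supersolutions} are defined symmetrically, with $\oH$.
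A bounded function is a \textbf{solution} if its upper and lower semicontinuous envelopes are a
subsolution and a supersolution. Solutions exist by Perron's method \cite{CIL}, and all of them
satisfy $|u|\le K/\lambda$ by the maximum principle. We never use uniqueness.

A \textbf{vanishing perturbation} is a sequence $(w_k,\nu_k)$ such that $w_k:\R\to\R^N$ is
continuous, $w_k\to0$ locally uniformly, and $0\le\nu_k\to0$. We denote by $u_k$ any solution of
\eqref{E} for $(w_k,\nu_k)$, and we set
$$
 \ou:=\limsup{}^{*}\,u_k,\qquad \uu:=\liminf{}_{*}\,u_k .
$$
These half-relaxed limits are a subsolution and a supersolution of \eqref{E} with $w=0$ and
$\nu=0$. If $\ou\le U\le\uu$, then $u_k\to U$ locally uniformly.

Two conditions describe the speed of the vibration, as seen at the scale of the viscosity.

\begin{definition}\label{def:speed}
\leavevmode
\begin{itemize}
\item[$(i)$] A vanishing perturbation is \textbf{faster than $M$} if, for every $T>0$, there are
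 $\rho_k>0$ such that $\rho_k\to0$, $\nu_k/\rho_k\to0$ and
 \begin{equation}\label{fast}
  \sup_X\big|\{t\in[-T,T]:\dist(X(t)+w_k(t),\Gamma)\le\rho_k\}\big|\longrightarrow0,
 \end{equation}
 where $X$ ranges over the $M$-Lipschitz curves from $[-T,T]$ to the ball $B_T$.
\item[$(ii)$] In the two-domain case, let $\gamma_k:=-w_k\cdot e_N$ be the position of the
 interface. The perturbation has \textbf{speed at most $\eta$} if $\nu_k>0$ and there are locally
 Lipschitz functions $\tilde\gamma_k\to0$, locally uniformly, such that
 $$
  (\gamma_k-\tilde\gamma_k)/\nu_k\to0\ \text{ locally in measure},\qquad
  \big(|\tilde\gamma_k'|-\eta\big)^+\to0\ \text{ in }L^1_{loc}(\R).
 $$
\end{itemize}
\end{definition}

For example, $(ii)$ holds if $\nu_k>0$ and each $\gamma_k$ is $\eta$-Lipschitz. It holds with
$\eta=0$ if $\gamma_k=o(\nu_k)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimates on the half-relaxed limits}
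%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section we fix a vanishing perturbation.

\subsection{The lower bound}

\begin{proposition}\label{prop:low}
We have $\uu\ge U^-$.
\end{proposition}

\begin{proof}
Set $H^j(x,p):=\sup_y\{\oH(y,p)-j|x-y|\}$. These Hamiltonians satisfy (HA), are $j$-Lipschitz in
$x$, and decrease to $\oH$. Their Lagrangians $L^j$ increase to the Lagrangian $L$ of $\oH$. By the
formula for the conjugate of a maximum \cite[Thm.~16.5]{Ro},
$L(x,v)=\min\{l(x,a):b(a)=v\}$.

Let $V^j(x)$ be the infimum of $\int_0^\infty e^{-\lambda t}L^j(X,\dot X)\,dt$ over curves starting
from $x$. It is bounded and Lipschitz, and $\lambda V^j+H^j(x,DV^j)\le0$ a.e. By Jensen's
inequality, its mollifications $V$ satisfy $\lambda V+\oH(x,DV)\le o(1)$ uniformly. We test $\uu$
with $V-\alpha\langle x\rangle-\alpha\langle t\rangle$ at a global minimum point of the difference.
Letting $\alpha\to0$ and removing the mollification gives $\uu\ge V^j$.

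Almost optimal curves for $V^j(x)$ are bounded in $W^{1,q'}_{loc}$. Let $X$ be a weak limit. By
Tonelli's semicontinuity theorem,
$\int_0^\infty e^{-\lambda t}L^{j_0}(X,\dot X)\,dt\le\lim_jV^j(x)$ for every $j_0$. By monotone
convergence the same holds for $L$. A measurable selection of optimal controls then gives
$U^-(x)\le\lim_jV^j(x)$.
\end{proof}

\subsection{Following a curve}

For $\rho>0$ we introduce the upper semicontinuous function
$$
 L_\rho(x,v):=\max\{L_i(y,v):|y-x|\le\rho,\ i\in I(y)\}.
$$

\begin{lemma}\label{lem:track}
Let $\rho_k\to0$ with $\nu_k/\rho_k\to0$, and let $\tau>0$. Let $Y_k$ be $M$-Lipschitz curves on
$[t_k,t_k+\tau]$ such that $t_k\to t$, $Y_k(t_k)\to x$ and $Y_k(t_k+\tau)\to y$. Then
$$
 \limsup_k u_k(t_k,Y_k(t_k))\le\limsup_k\int_{t_k}^{t_k+\tau}e^{-\lambda(s-t_k)}
 L_{\rho_k}(Y_k+w_k,\dot Y_k)\,ds+e^{-\lambda\tau}\,\ou(t+\tau,y).
$$
The same holds along subsequences.
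\end{lemma}

\begin{proof}
We may replace $u_k$ by its upper semicontinuous envelope, and we drop the index $k$. Choose $R$ such
that $H_i(z,p)-M|p|\ge K$ for $|p|\ge R$, and set
$$
 g(s):=\max_z\Big\{u(s,z)-\frac{R}{2\rho}|z-Y(s)|^2\Big\}.
$$
Assume first that $Y$ is smooth and $M$-Lipschitz on $\R$. Suppose that $g-\varphi$ has a local
maximum at $s$. Let $z$ be a maximizer for $g(s)$ and let $p=R(z-Y(s))/\rho$. For some
$i\in I(z+w(s))$, the subsolution inequality gives
$$
 -\varphi'(s)+\lambda g(s)\le-p\cdot\dot Y(s)-H_i(z+w(s),p)+NR\nu/\rho .
$$
If $|p|\le R$, then $|z-Y(s)|\le\rho$, so the first two terms on the right add up to at most
$L_\rho(Y+w,\dot Y)$. If $|p|>R$, they add up to at most $-K\le L_\rho$. Thus
$-g'+\lambda g\le L_\rho(Y+w,\dot Y)+NR\nu/\rho$ in the viscosity sense, and we can integrate this
inequality over $[t_k,t_k+\tau]$. The integrated inequality extends to Lipschitz curves by
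mollification and Fatou's lemma, since $L_\rho$ is upper semicontinuous.

Finally $g(t_k)\ge u(t_k,Y(t_k))$, and the maximizers for $g(t_k+\tau)$ lie within $C\sqrt\rho$ of
$Y(t_k+\tau)$. Letting $k\to\infty$ gives the result.
\end{proof}

From now on we work with
$$
 \oU(x):=\sup_{t\in\R}\ou(t,x).
$$
Lemma~\ref{lem:track}, applied to segments of unit speed, gives $\ou(t,x)\le\oU(y)+C|x-y|$. Hence
$\oU$ is Lipschitz. As a supremum of time translates of $\ou$, it is a viscosity subsolution of
$\lambda\oU+\uH(x,D\oU)\le0$.

We say that a control $a$ at $x$ is \textbf{realized} if
\begin{equation}\label{real}
 \oU(x)\le\tau\,l(x,a)+e^{-\lambda\tau}\,\oU\big(x+\tau b(a)\big)+o(\tau)\qquad\text{as }\tau\to0^+.
\end{equation}
The Lipschitz continuity of $\oU$ has two consequences.
\begin{itemize}
\item[(R1)] If the controls $a_j$ at $x$ are realized and $(b(a_j),l(x,a_j))\to(b(a),l(x,a))$, then
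 $a$ is realized.
\item[(R2)] If $(X,a)$ is a trajectory and $a(t)$ is realized for a.e.\ $t$, then for all $\tau>0$
 $$\oU(X(0))\le\int_0^\tau e^{-\lambda t}\,l(X,a)\,dt+e^{-\lambda\tau}\,\oU(X(\tau)).$$
\end{itemize}
For (R2), note that $e^{-\lambda t}\oU(X(t))$ is locally absolutely continuous, and that its
derivative is at least $-e^{-\lambda t}l(X,a)$ a.e.\ by \eqref{real}.

\subsection{Orbits which stay near a junction}\label{sect:orbits}

Assume (HB). Fix $x$, and let $I=I(x)$, $d=\#I$ and $E=\{z\in\R^I:\sum_iz_i=0\}$. Define
$\Psi:\R^N\to E$ by
$$
 \Psi_i:=\psi_i-\frac1d\sum_{j\in I}\psi_j,\qquad P:=D\Psi(x).
$$
Then $\Psi(x)=0$, and $I(y)=\arg\max_i\Psi_i(y)$ for $y$ near $x$. By (HB) the map $P$ is onto, and
we fix a linear right inverse $P^+$. A control is tangent exactly when $Pb(a)=0$.

We call a tangent control \textbf{nondegenerate} if all the $\mu_i$ are positive and the vectors
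$Pv_i$ are affinely independent. In that case $\mu$ is the only probability vector with
$\sum_i\mu_iPv_i=0$.

Every tangent control is a limit of nondegenerate ones in the sense of (R1). Indeed, first replace
it by
\begin{equation}\label{shrink}
 \mu_i':=(1-s)\mu_i+s/d,\qquad v_i':=(1-s)\mu_iv_i/\mu_i',
\end{equation}
where $s>0$ is small. Then add $s'P^+(\mathbf e_i-\mu')$ to $v_i'$, where $(\mathbf e_i)$ is the
canonical basis of $\R^I$. This does not change the dynamic. Affine independence holds for all but
finitely many $s'$, since it amounts to the non-vanishing of a nonzero polynomial in $s'$.

The \textbf{normal system} of a nondegenerate control is the differential inclusion in $E$
\begin{equation}\label{normal}
 \dot z=\sum_im_i(t)Pv_i,\qquad m(t)\text{ a probability vector carried by }\arg\max_iz_i(t).
\end{equation}

\begin{lemma}\label{lem:shoot}
Let $a$ be nondegenerate, and assume that \eqref{normal} has no nonzero periodic solution. For every
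$\delta>0$ there is $\tau_0>0$ with the following property. If $\tau\le\tau_0$ and $w$ is continuous
with $|w|\le\tau^2$ on $[0,\tau]$, there are a curve $Y$ and probability vectors $m(t)$, carried by
$I(Y(t)+w(t))$, such that
$$
 \dot Y=\sum_im_iv_i,\qquad\int_0^\tau m\,dt=\tau\mu,\qquad|Y(0)-x|\le\delta\tau .
$$
\end{lemma}

\begin{proof}
The case $d=1$ is trivial. For $d\ge2$ and $0<\beta\le\tau$, let $\chi(y)$ be the probability vector
proportional to $\big((\Psi_i(y)-\max_j\Psi_j(y)+\beta)^+\big)_{i\in I}$. It is locally Lipschitz in
$y$. For $z\in E$, solve
$$
 \dot Y^z=\sum_i\chi_i(Y^z+w)\,v_i,\qquad Y^z(0)=x+\tau P^+z,
$$
and define the continuous map
$$
 F(z):=\frac1\tau\int_0^\tau\chi(Y^z+w)\,dt-\mu\ \in E .
$$

Let $C_0=\max_i|Pv_i|+1$. Given $R$, for $\tau$ small and $|z|\le R$ we have
$|\Psi(Y^z+w)-\tau z|\le C_0\tau$ on $[0,\tau]$. So $\chi_i(Y^z+w)>0$ implies
$z_i\ge\max_jz_j-2C_0-1$, and therefore
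$$
 F(z)\cdot z\ge\max_jz_j-\mu\cdot z-2C_0-1 .
$$
Since all the $\mu_i$ are positive, $\max_jz_j-\mu\cdot z\ge c|z|$ on $E$ for some $c>0$. We fix $R$
so that $F(z)\cdot z>0$ for $|z|=R$. By Brouwer's theorem, $F$ vanishes at some $z$ with $|z|<R$.

Now let $\beta\to0$. Along a subsequence the curves converge uniformly and the weights converge
weakly-$*$. The limits $Y$ and $m$ have all the required properties, except that we only know
$Y(0)=x+\tau P^+z$ with $|z|\le R$.

Suppose that $|Y(0)-x|>\delta\tau$ for some sequence $\tau\to0$ and some paths $w$. A subsequence of
the curves $s\mapsto P(Y(\tau s)-x)/\tau$ converges on $[0,1]$ to a solution $z(\cdot)$ of
\eqref{normal}. It satisfies $z(0)\ne0$ and $z(1)-z(0)=Pb(a)=0$. Its periodic extension contradicts
the assumption.
\end{proof}

\begin{proposition}\label{prop:real}
Assume {\rm(HB)}. Every control at a point $x\notin\Gamma$ is realized. A nondegenerate control at
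$x\in\Gamma$ is realized if \eqref{normal} has no nonzero periodic solution and the perturbation is
faster than $M=\max_i|v_i|$. In the two-domain case, $M=\max_i|v_i\cdot e_N|$ is enough.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$, $\tau\le\tau_0$ and $t\in\R$. Along a subsequence, choose
$(t_k,x_k)\to(t,x)$ with $u_k(t_k,x_k)\to\ou(t,x)$. For large $k$, Lemma~\ref{lem:shoot} gives $Y_k$
and $m^k$ on the interval $J_k=[t_k+\delta\tau,t_k+\delta\tau+\tau]$, for the path $w_k$. We extend
$Y_k$ affinely to $[t_k,t_k+\delta\tau]$ so that $Y_k(t_k)=x_k$. On this first piece its speed is at
most $2$. Its final point is within $\delta\tau$ of $x+\tau b(a)$.

If $x\in\Gamma$, take $\rho_k$ from \eqref{fast}, with $T$ large. Then
$\dist(Y_k+w_k,\Gamma)>\rho_k$ on $J_k$, outside a set whose measure tends to $0$. In the two-domain
case we obtain this by applying \eqref{fast} to the curve $(Y_k\cdot e_N)e_N$. If $x\notin\Gamma$ and
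$\tau$ is small, it holds for any sequence $\rho_k$ allowed in Lemma~\ref{lem:track}.

When $\dist(Y_k+w_k,\Gamma)>\rho_k$, the ball of radius $\rho_k$ around $Y_k+w_k$ lies in a single
$\Omega_i$, and $m^k=\mathbf e_i$, $\dot Y_k=v_i$. At such times, for large $k$,
$$
 L_{\rho_k}(Y_k+w_k,\dot Y_k)\le\sum_im^k_iL_i(x,v_i)+\omega(\tau),
$$
where $\omega(\tau)\to0$ as $\tau\to0$. At all other times $L_{\rho_k}$ is bounded. Since
$\int_{J_k}m^k=\tau\mu$, Lemma~\ref{lem:track} and the Lipschitz continuity of $\oU$ give
$$
 \ou(t,x)\le\tau\,l(x,a)+e^{-\lambda\tau}\,\oU(x+\tau b(a))+C\delta\tau+o(\tau).
$$
The constant $C$ does not depend on $\delta$, and both error terms are uniform in $t$. We take the
supremum in $t$ and use that $\delta$ is arbitrary.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{One co-dimensional discontinuities}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{theorem}\label{thm:two}
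Assume {\rm(HA)} in the two-domain case, and consider a vanishing perturbation.
\begin{itemize}
\item[$(i)$] We always have $U^-\le\uu\le\ou\le U^+$.
\item[$(ii)$] If $\eta\in(0,\infty]$ and the perturbation is faster than every $M<\eta$, then
 $\ou\le U^\eta$.
\item[$(iii)$] If $\eta\in[0,\infty)$ and the perturbation has speed at most $\eta$, then
 $\uu\ge U^\eta$.
\end{itemize}
In particular, $u_k\to U^\eta$ locally uniformly when $(ii)$ and $(iii)$ both apply.
\end{theorem}

\subsection{The upper bounds}

Stable mixtures are realized without any assumption on the vibration. This is a form of the fact,
proved in \cite{BBC} for bounded controls, that Ishii subsolutions lie below $U^+$.

\begin{lemma}\label{lem:push}
A tangent control at $x\in\HH$ such that $v_1\cdot e_N<0<v_2\cdot e_N$ is realized.
\end{lemma}

\begin{proof}
Write $b=b(a)$. Choose $s\in\R$ so that $L_i(x,v_i)+s\,v_i\cdot e_N$ does not depend on $i$. Since
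$b\cdot e_N=0$, the common value is $l(x,a)$. Let $S$ be the invertible linear map which is the
identity on $\HH$ and sends $v_1-v_2$ to $((v_1-v_2)\cdot e_N)e_N$. Then $Sy\cdot e_N=y_N$ for all
$y$, and $S(v_i-b)=(v_i\cdot e_N)e_N$. Set
$$
 g(t):=\max_y\Big\{\oU(y)-sy_N-\frac1{2\rho}|S(y-x-tb)|^2\Big\}.
$$
A maximizer $y$ lies within $C\rho$ of $x+tb$. The function $g$ is Lipschitz, and at its points of
differentiability $g'(t)=b\cdot p$, where $p=S^{T}S(y-x-tb)/\rho$. For some $i\in I(y)$, the
subsolution inequality gives
$$
 \lambda\oU(y)\le-H_i(y,p+se_N)\le L_i(y,v_i)+s\,v_i\cdot e_N+v_i\cdot p .
$$
Now $(v_i-b)\cdot p=(v_i\cdot e_N)y_N/\rho\le0$, because $i\in I(y)$. Hence
$\lambda\oU(x)\le l(x,a)+g'(t)+o(1)$ as $t,\rho\to0$. Integrating over $(0,\tau)$ and letting
$\rho\to0$ gives \eqref{real}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}, $(i)$ and $(ii)$]
The first inequality in $(i)$ is Proposition~\ref{prop:low}. We treat the last one as the case
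$\eta=0$ of $(ii)$, in which there is no hypothesis. By (R2) with $\tau\to\infty$, and since controls
off $\HH$ are realized, it is enough to show that every $\eta$-control on $\HH$ is realized.

After the replacement \eqref{shrink}, both weights are positive and \eqref{eta} still holds,
strictly if $\eta>0$. The two normal velocities then have opposite signs or both vanish. If they
vanish, a small perturbation which keeps $b(a)$ fixed makes the first negative and the second
positive. By (R1), only two cases remain.

If $v_1\cdot e_N<0<v_2\cdot e_N$, we apply Lemma~\ref{lem:push}. Otherwise
$0<v_1\cdot e_N<\eta$ and $-\eta<v_2\cdot e_N<0$. The control is then nondegenerate. The system
\eqref{normal} is one-dimensional, and $|z|$ is strictly increasing where $z\ne0$, so there is no
nonzero periodic solution. Proposition~\ref{prop:real} applies.
\end{proof}

\subsection{The lower bound}

Viscosity allows us to use test functions with a convex kink on the interface. The motion of the
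kink produces the terms $\eta\kappa_i$ of \eqref{G}.

\begin{lemma}\label{lem:kink}
Assume that the perturbation has speed at most $\eta<\infty$. Let $\phi$ be smooth and let
$\kappa_1,\kappa_2\ge0$. If $\uu-\phi-\kappa_1x_N^+-\kappa_2x_N^-$ has a local minimum at
$(\bar t,\bar x)$ with $\bar x\in\HH$, then at this point
$$
 -\partial_t\phi+\lambda\uu+\max\big\{H_1(\bar x,D\phi+\kappa_1e_N)+\eta\kappa_1,\
 H_2(\bar x,D\phi-\kappa_2e_N)+\eta\kappa_2\big\}\ge0 .
$$
\end{lemma}

\begin{proof}
If $\kappa_1=\kappa_2=0$, this is Ishii's inequality. Otherwise we may assume that the minimum is
strict, that $u_k$ is lower semicontinuous, and, after mollification, that $\tilde\gamma_k$ is
smooth. Choose $\sigma_k=o(\nu_k)$ such that
$$
 f_k:=\min\{1,|\gamma_k-\tilde\gamma_k|/\sigma_k\}\longrightarrow0\quad\text{in }
 L^1(\bar t-1,\bar t+1).
$$
Let $\zeta(r)=\log(e^{\kappa_1r}+e^{-\kappa_2r})$. Then $\zeta''>0$, the derivative $\zeta'$
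increases from $-\kappa_2$ to $\kappa_1$, and $\zeta(r)-\kappa_1r^+-\kappa_2r^-$ is bounded. Let
$C\ge\kappa_1+\kappa_2$ be a bound for $|H_1-H_2|$ near $\bar x$, on gradients of size at most
$|D\phi(\bar t,\bar x)|+\kappa_1+\kappa_2+1$. The test functions
$$
 \phi_k:=\phi+\sigma_k\,\zeta\Big(\frac{x_N-\tilde\gamma_k(t)}{\sigma_k}\Big)
 +C\int_{\bar t}^t\Big[\big(|\tilde\gamma_k'|-\eta\big)^++f_k\Big]\,ds
$$
converge uniformly near $(\bar t,\bar x)$ to $\phi+\kappa_1x_N^++\kappa_2x_N^-$.

Along a subsequence, $u_k-\phi_k$ has local minima $(t_k,x_k)\to(\bar t,\bar x)$, with
$u_k(t_k,x_k)\to\uu(\bar t,\bar x)$. Set $r_k=(x_k\cdot e_N-\tilde\gamma_k(t_k))/\sigma_k$. The
supersolution inequality gives
$$
 -\partial_t\phi+\eta|\zeta'(r_k)|-Cf_k(t_k)+\lambda u_k
 +\oH\big(x_k+w_k(t_k),D\phi+\zeta'(r_k)e_N\big)
 \ge\nu_k\Delta\phi+\frac{\nu_k}{\sigma_k}\zeta''(r_k).
$$
The left side is bounded and $\nu_k/\sigma_k\to\infty$, so $|r_k|\to\infty$.

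Suppose that $r_k\to+\infty$ along a subsequence, so that $\zeta'(r_k)\to\kappa_1$. If
$f_k(t_k)<1$ and $r_k>1$, then $x_k+w_k(t_k)\in\Omega_1$ and $\oH=H_1$. If $f_k(t_k)=1$, then
$\oH-Cf_k(t_k)\le H_1$. In both cases the limit is the desired inequality, with the first term of
the maximum. The case $r_k\to-\infty$ gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}, $(iii)$]
Suppose that $\lambda(U^\eta-\uu)>4\delta>0$ at some point.

\smallskip

\noindent\textbf{Step 1: regularization.}
Let $V$ be a mollification of $U^\eta$ in the tangential variables $x'$, and let
$\Phi=V-\alpha\langle x\rangle-\alpha\langle t\rangle$. For small $\alpha$, the function $\Phi-\uu$
attains its maximum at a point $(\bar t,\bar x)$ where $\lambda(\Phi-\uu)\ge4\delta$. This point
stays in a compact set which does not depend on the mollification.

We choose $\alpha$ small, and then the mollification parameter small. By Lemma~\ref{lem:dual} and
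Jensen's inequality, near $(\bar t,\bar x)$ we have
\begin{equation}\label{Phi}
\begin{aligned}
 -\partial_t\Phi+\lambda\Phi+H_i(x,D\Phi)&\le2\delta\quad\text{a.e.\ in }\Omega_i,\\
 -\partial_t\Phi+\lambda\Phi+G^\eta(x,D'\Phi)&\le2\delta\quad\text{on }\HH .
\end{aligned}
\end{equation}
The function $\Phi$ is Lipschitz and smooth in $(t,x')$, and $\partial_t\Phi$ and $D'\Phi$ are
continuous. After subtracting $|t-\bar t|^2+|x-\bar x|^2$, we may assume that the maximum is strict.
If $\bar x\notin\HH$, we mollify $\Phi$ in $x_N$ as well and contradict the supersolution inequality
for $\uu$. So $\bar x\in\HH$.

\smallskip

\noindent\textbf{Step 2: the normal slopes.}
Set $p'=D'\Phi$ and $A=\partial_t\Phi-\lambda\Phi+3\delta$, both evaluated at $(\bar t,\bar x)$. At
this point
\begin{equation}\label{contra}
 -\partial_t\Phi+\lambda\uu+A\le-\delta .
\end{equation}
The sets $J_i=\{s:H_i(\bar x,p'+se_N)\le A\}$ are compact intervals. By \eqref{Phi},
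$\partial_{x_N}\Phi\in J_i$ a.e.\ in $\Omega_i$ near $(\bar t,\bar x)$. Let $\pi(r)=r\min J_1$ for
$r\ge0$ and $\pi(r)=r\max J_2$ for $r\le0$. Then $\Phi(t,x)\ge\Phi(t,x',0)+\pi(x_N)$ near
$(\bar t,\bar x)$. Hence $\uu-\Phi(t,x',0)-\pi(x_N)$ has a strict local minimum at
$(\bar t,\bar x)$.

Since $G^\eta(\bar x,p')\le A$, there are $s\in\R$ and $\kappa_1,\kappa_2\ge0$ for which both terms
in \eqref{G} are at most $A$. In particular $s+\kappa_1\in J_1$ and $s-\kappa_2\in J_2$. We can
therefore find functions $\pi_j\to\pi$ uniformly, smooth away from $0$, such that
$$
 \pi_j'\in J_1\text{ for }r>0,\qquad\pi_j'\in J_2\text{ for }r<0,\qquad
 \pi_j(r)=sr+\kappa_1r^++\kappa_2r^-\text{ near }0 .
$$
The functions $\uu-\Phi(t,x',0)-\pi_j(x_N)$ have local minima $(t_j,x_j)\to(\bar t,\bar x)$, with
$\uu(t_j,x_j)\to\uu(\bar t,\bar x)$. We use the supersolution inequality if $x_j\notin\HH$, and
Lemma~\ref{lem:kink} if $x_j\in\HH$. In either case the limit $j\to\infty$ gives
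$-\partial_t\Phi+\lambda\uu+A\ge0$, which contradicts \eqref{contra}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Junctions of any codimension}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Simple junctions}

\begin{theorem}\label{thm:simple}
Assume {\rm(HA)} and {\rm(HB)}. If a vanishing perturbation is faster than every $M$, then
$u_k\to U^-$ locally uniformly in $\R\times\R^N$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:low} and (R2), it is enough to prove that every tangent control at every
point $x$ is realized. We argue by induction on $d=\#I(x)$. The case $d=1$ is contained in
Proposition~\ref{prop:real}.

Let $d\ge2$, and use the notation of Section~\ref{sect:orbits}. By (R1) we may assume that the
control $a$ is nondegenerate. If \eqref{normal} has no nonzero periodic solution,
Proposition~\ref{prop:real} applies. So assume that it has one. We will use this orbit to imitate
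$a$ at points where fewer phases meet.

We may assume that the periodic solution $z$ has only isolated zeros: if it vanishes somewhere, we
keep one excursion between two zeros and repeat it. Let $m$ be the corresponding periodic weights.
Integrating \eqref{normal} over a period and using nondegeneracy, we see that the mean of $m$ is
$\mu$. For $s>0$ set
$$
 y_s(t):=sP^+z(0)+\int_0^t\sum_im_i(r/s)\,v_i\,dr .
$$
Then $Py_s(t)=sz(t/s)$, and $y_s(t)\to t\,b(a)$ uniformly as $s\to0$.

The map $y\mapsto(\mathrm{Id}-P^+P)(y-x)+P^+\Psi(y)$ vanishes at $x$, and its differential there is
the identity. Its local $C^1$ inverse $\Xi$ satisfies $\Psi(\Xi(y))=Py$. Hence, for small $\tau$ and
$s$, the curve $X_s=\Xi(y_s)$ is a trajectory on $[0,\tau]$, with weights $m_i(t/s)$ and velocities
$D\Xi(y_s)v_i$. Since $z\ne0$ a.e., we have $\#I(X_s(t))<d$ for a.e.\ $t$. The induction hypothesis
and (R2) give
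$$
 \oU(X_s(0))\le\int_0^\tau e^{-\lambda t}\sum_im_i(t/s)\,L_i\big(X_s,D\Xi(y_s)v_i\big)\,dt
 +e^{-\lambda\tau}\,\oU(X_s(\tau)).
$$
Letting $s\to0$ and using $D\Xi(0)=\mathrm{Id}$, we obtain
$$
 \oU(x)\le\tau\,l(x,a)+o(\tau)+e^{-\lambda\tau}\,\oU\big(\Xi(\tau b(a))\big).
$$
Since $\Xi(\tau b(a))=x+\tau b(a)+o(\tau)$, this is \eqref{real}.
\end{proof}

\subsection{Junctions which are not simple}

By a \textbf{conical junction} we mean a partition with $\psi_i(x)=\xi_i\cdot x$ in which every
$\Omega_i$ is nonempty. The $\xi_i$ are then distinct. The junction is simple exactly when they are
affinely independent. The cross in $\R^2$ is given by the four vectors $(\pm1,\pm1)$.

\begin{theorem}\label{thm:nogo}
Consider a conical junction which is not simple. There are a constant $c>0$ and two families of
Hamiltonians $(H_i)$ and $(H_i')$, satisfying {\rm(HA)} with $q=2$, with the following properties.
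\begin{itemize}
\item[$(i)$] For both families, $U^-(0)=0$.
\item[$(ii)$] For every continuous path $w$ and every $\nu\in(0,1]$, any solutions $u$ and $u'$ of
 the two corresponding equations \eqref{E} satisfy $u+u'\ge c$ everywhere.
\end{itemize}
\end{theorem}

The proof uses a convex function whose gradient respects a given arrangement of hyperplanes. Convex
sets with a similar property are used for the Skorokhod problem in \cite{DI}.

\begin{lemma}\label{lem:Theta}
Let $\mathcal E\subset\R^N$ be a finite set of unit vectors. There are $c_0>0$ and a convex
$1$-Lipschitz function $\Theta\ge0$, with $\Theta(0)=0$, such that
$$
 e\in\mathcal E,\quad e\cdot z>0,\quad p\in\partial\Theta(z)\qquad\Longrightarrow\qquad
 e\cdot p\ge c_0 .
$$
\end{lemma}

\begin{proof}
Let $\mathcal F$ consist of $\R^N$ and of all intersections of hyperplanes $e^\perp$,
$e\in\mathcal E$. Denote by $\Pi_F$ the orthogonal projection on $F\in\mathcal F$. Let $\kappa$ be
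the least nonzero value of $|\Pi_Fe|$. Choose $0=r_N<r_{N-1}<\dots<r_0$ such that
$$
 c_0:=\min_{1\le j\le N}\Big(\kappa\sqrt{r_{j-1}^2-r_j^2}-r_j\Big)>0 .
$$
By homogeneity we may also require $r_0<1$. Let $\Theta$ be the support function of
$$
 \mathcal K:=\big\{p:|\Pi_Fp|^2\le1-r_{\dim F}^2\ \text{ for all }F\in\mathcal F\big\}.
$$
This convex set lies in the unit ball and contains $0$ in its interior.

If $p\in\partial\Theta(z)$, then $p$ maximizes $z\cdot p$ on $\mathcal K$. So $z$ is a nonnegative
combination of the vectors $\Pi_Fp$, where $F$ ranges over the constraints active at $p$. If
$e\cdot z>0$, some active $F$ satisfies $e\cdot\Pi_Fp>0$. Let $j=\dim F$. The space
$F'=F\cap e^\perp$ belongs to $\mathcal F$, has dimension $j-1$, and is the orthogonal complement of
$\Pi_Fe$ in $F$. Hence
$$
 e\cdot\Pi_Fp=|\Pi_Fe|\sqrt{|\Pi_Fp|^2-|\Pi_{F'}p|^2}\ge\kappa\sqrt{r_{j-1}^2-r_j^2}.
$$
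On the other hand $|p-\Pi_Fp|\le r_j$, since $|p|\le1$ and $F$ is active. Thus $e\cdot p\ge c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
\textbf{Step 1: the Hamiltonians.}
Since the $\xi_i$ are affinely dependent, there are disjoint sets of indices $J,J'$ and a point
$\bar\xi$ in the convex hulls of both $\{\xi_i\}_{i\in J}$ and $\{\xi_i\}_{i\in J'}$. Let
$f(x)=\min\{|x|,1\}$ and
$$
 H_i(x,p):=\tfrac12|p|^2-(\xi_i-\bar\xi)\cdot p-f(x)-\mathbf 1_{i\notin J}.
$$
Define $H_i'$ in the same way, with $J'$ in place of $J$. Then
$L_i(x,v)=\frac12|v-\xi_i+\bar\xi|^2+f(x)+\mathbf 1_{i\notin J}\ge0$. A mixture of the velocities
$\xi_i-\bar\xi$, $i\in J$, keeps a trajectory at the origin at no cost. The same is true for $J'$,
which proves $(i)$.

\smallskip

\noindent\textbf{Step 2: smoothing.}
Apply Lemma~\ref{lem:Theta} to the vectors $e=(\xi_i-\xi_j)/|\xi_i-\xi_j|$, $i\ne j$. Let
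$\Theta_\sigma$ be the convolution of $\Theta$ with the Gaussian of covariance
$\sigma^2\mathrm{Id}$, where $\sigma\le1$. There is $R$, depending only on $c_0$, such that
$e\cdot D\Theta_\sigma(z)\ge c_0/2$ when $e\cdot z\ge R\sigma$.

The set of vectors $e$ is symmetric, so $\partial_e\Theta$ jumps by at least $2c_0$ across
$e^\perp$. By convexity, for $|e\cdot z|\le R\sigma$,
$$
 \Delta\Theta_\sigma(z)\ge\partial_{ee}\Theta_\sigma(z)\ge\frac{2c_0}{\sigma\sqrt{2\pi}}\,e^{-R^2/2}.
$$
Set $c_1=\frac12c_0\min_{i\ne j}|\xi_i-\xi_j|$. For fixed $\nu>0$ and all small $\sigma$, we deduce
that
\begin{equation}\label{lyap}
 (\xi_i-\xi_j)\cdot D\Theta_\sigma(z)+2\nu\Delta\Theta_\sigma(z)\ge c_1
 \qquad\text{if }i\ne j\text{ and }(\xi_i-\xi_j)\cdot z\ge0 .
\end{equation}

\smallskip

\noindent\textbf{Step 3: a strict subsolution in doubled variables.}
Let $0\le\zeta\le1$ be smooth, equal to $1$ on $B_1$ and supported in $B_2$. Set
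$\Phi=\delta\zeta\Theta_\sigma\ge0$. For $i\in I(x)$, $j\in I(y)$ and $z=x-y$, consider
\begin{align*}
 Q&:=\lambda\Phi(z)+H_i(x,D\Phi(z))+H_j'(y,-D\Phi(z))-2\nu\Delta\Phi(z)\\
 &=\lambda\Phi+|D\Phi|^2-(\xi_i-\xi_j)\cdot D\Phi-2\nu\Delta\Phi
 -f(x)-f(y)-\mathbf 1_{i\notin J}-\mathbf 1_{j\notin J'} .
\end{align*}
We have $f(x)+f(y)\ge\min\{|z|,1\}$. Also $\Phi+|D\Phi|\le C\delta$ and $\Delta\Phi\ge-C\delta$,
with $C$ independent of $\sigma$.

If $|z|\ge1$, or if $i=j$, then $Q\le C\delta-1$ for $\delta\le1$; in the second case we use
$J\cap J'=\emptyset$. Now let $|z|<1$ and $i\ne j$. Since $\xi_i\cdot x\ge\xi_j\cdot x$ and
$\xi_j\cdot y\ge\xi_i\cdot y$, we have $(\xi_i-\xi_j)\cdot z\ge0$. So \eqref{lyap} gives
$$
 Q\le\lambda\delta(|z|+C\sigma)+\delta^2-\delta c_1-|z| .
$$
We fix $\delta$ small, independently of $\nu$ and $w$, and then $\sigma$ small. In all cases we get
$Q\le-\delta c_1/2$.

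\smallskip

\noindent\textbf{Step 4: conclusion.}
We may replace $u$ and $u'$ by their lower semicontinuous envelopes. Minimize
$$
 u(t,x)+u'(s,y)-\Phi(x-y)+\frac{|t-s|^2}{\beta}
 +\alpha\big(\langle t\rangle+\langle x\rangle+\langle y\rangle\big).
$$
At a minimum point, write the supersolution inequality for $u$ with $(s,y)$ frozen, and the one for
$u'$ with $(t,x)$ frozen, and add them. The terms in $1/\beta$ cancel.

Let $\beta\to0$ with $\alpha$ fixed. The minimum points stay bounded, and $t-s\to0$. By upper
semicontinuity, we can apply Step~3 at the limit points $x+w(t)$ and $y+w(t)$, whose difference is
$x-y$. It follows that the limit of the minimum values is at least
$(\delta c_1/2-C\alpha)/\lambda$. Letting $\alpha\to0$ and using $\Phi\ge0$, we obtain $(ii)$ with
$c=\delta c_1/(2\lambda)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to waves and to noise}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

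\subsection{Triangular waves}

\begin{corollary}\label{cor:wave}
Assume {\rm(HA)} in the two-domain case. Let
$$
 w_k(t)=-\dist(\eta_kt,2h_k\Z)\,e_N,
$$
where $h_k,\nu_k,\eta_k$ are positive, $h_k\to0$, $\nu_k\to0$ and $\eta_k\to\eta\in[0,\infty]$.
\begin{itemize}
\item[$(i)$] If $\nu_k/h_k\to0$, then $u_k\to U^\eta$ locally uniformly.
\item[$(ii)$] If $h_k/\nu_k\to0$, then $u_k\to U^+$ locally uniformly.
\end{itemize}
Moreover, $\eta\mapsto U^\eta$ is continuous on $[0,\infty]$ for locally uniform convergence.
\end{corollary}

\begin{proof}
For $(i)$, let $M<\eta$ and let $X$ be $M$-Lipschitz. On each half-period, $X\cdot e_N-\gamma_k$ is
monotone with speed at least $\eta_k-M$. So the supremum in \eqref{fast} is at most
$$
 \Big(\frac{2T\eta_k}{h_k}+2\Big)\frac{2\rho_k}{\eta_k-M},
$$
which tends to $0$ for $\rho_k=\sqrt{h_k\nu_k}$. If $\eta<\infty$, the perturbation has speed at
most $\eta$, with $\tilde\gamma_k=\gamma_k$. Theorem~\ref{thm:two} gives $(i)$. For $(ii)$, the
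perturbation has speed at most $0$, with $\tilde\gamma_k=0$.

Finally, let $\eta_k\to\eta$ with $\eta_k\in(0,\infty)$. By $(i)$ for each fixed speed $\eta_k$, we
can choose $h_k\le1/k$ and $\nu_k=h_k^2$ so that $|u_k(0,\cdot)-U^{\eta_k}|\le1/k$ on $B_k$.
Applying $(i)$ to this sequence gives $U^{\eta_k}\to U^\eta$.
\end{proof}

Periodicity plays no role here. By the same count, the limit is $U^\eta$ for any piecewise affine
$\gamma_k\to0$ with slopes $\pm\eta$, provided that the number of turning points in each bounded
interval is $o(1/\nu_k)$.

\subsection{Fast periodic motions and transport noise}

\begin{lemma}\label{lem:fast}
Assume {\rm(HB)}. Let $W:\R\to\R^N$ be a continuous random process, possibly deterministic. Suppose
that the paths $W_j:=W(j+\cdot)-W(j)$ on $[0,1]$, $j\in\Z$, all have the same law. Suppose also that
almost surely $W_0$ spends zero time in every affine hyperplane.

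Let $w_k=h_kW(\cdot/\ell_k)$, where $h_k\to0$, $\ell_k=o(h_k)$ and $\nu_k=o(h_k)$, and assume that
$w_k\to0$ locally uniformly in probability. Then, with $\rho_k=\max\{\ell_k,\sqrt{h_k\nu_k}\}$, the
convergence \eqref{fast} holds in probability for all $M$ and $T$.
\end{lemma}

\begin{proof}
Let $\omega_j(r)$ be the supremum, over all affine hyperplanes, of the time spent by $W_j$ within
distance $r$ of the hyperplane. By compactness, $\omega_j(r)\to0$ almost surely as $r\to0$.

Fix $R>0$. By (HB), the part of $\Gamma$ in a ball of radius $(R+2)h_k$ lies within $o(h_k)$ of a
union of at most $n^2$ hyperplanes. This is uniform for centers in a compact set. On the interval
$[j\ell_k,(j+1)\ell_k]$, an $M$-Lipschitz curve moves by $M\ell_k=o(h_k)$, and also
$\rho_k=o(h_k)$. So there are deterministic $r_k\to0$ such that, when $|w_k|\le1$ on $[-T-1,T+1]$,
the supremum in \eqref{fast} is at most
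$$
 \ell_k\sum_{|j|\le T/\ell_k+1}\Big(n^2\omega_j(r_k)+\mathbf 1_{\max|W_j|>R}\Big).
$$
The expectation of this quantity is at most
$C_T\big(n^2\,\mathbb E\,\omega_0(r_k)+\mathbb P(\max|W_0|>R)\big)$. Let $k\to\infty$ and then
$R\to\infty$.
\end{proof}

\begin{corollary}\label{cor:iff}
For a conical junction, the following are equivalent.
\begin{itemize}
\item[$(i)$] The junction is simple.
\item[$(ii)$] There is a vanishing perturbation with $\nu_k>0$ such that $u_k\to U^-$ for all
 Hamiltonians satisfying {\rm(HA)}.
\end{itemize}
\end{corollary}

\begin{proof}
Assume $(i)$. The curve $W(t)=(\cos2\pi t,\cos4\pi t,\dots,\cos2\pi Nt)$ is periodic and analytic,
and it lies in no hyperplane. Apply Lemma~\ref{lem:fast} with $\ell_k=\nu_k=h_k^2$, and then
Theorem~\ref{thm:simple}. Conversely, if $(i)$ fails, Theorem~\ref{thm:nogo} excludes $(ii)$.
\end{proof}

In the next statement, convergence in probability means that every subsequence has a further
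subsequence along which, almost surely, the convergence is locally uniform for every choice of
solutions.

\begin{corollary}\label{cor:noise}
Assume {\rm(HA)}. Let $W$ be a two-sided $N$-dimensional fractional Brownian motion of index
$\theta\in(0,1)$. Let $w_k=\e_kW$, with $0<\e_k\to0$ and $\nu_k\to0$, and set
$s_k=\e_k^{1/(1-\theta)}$.
\begin{itemize}
\item[$(i)$] Under {\rm(HB)}, if $\nu_k/s_k\to0$, then $u_k\to U^-$ in probability.
\item[$(ii)$] In the two-domain case, if $\nu_k/s_k\to\infty$, then $u_k\to U^+$ in probability.
\end{itemize}
For Brownian motion, $s_k=\e_k^2$.
\end{corollary}

\begin{proof}
At distinct positive times, $W(t_0),\dots,W(t_N)$ have a joint density, so they are almost surely
affinely independent. By Fubini's theorem, almost surely $W$ spends zero time in every affine
hyperplane. Let $\ell_k=\delta_ks_k$, with $\delta_k$ to be chosen. By scaling, $w_k$ has the law of
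$h_kW(\cdot/\ell_k)$, where $h_k=\delta_k^\theta s_k$.

For $(i)$, let $\delta_k\to0$ so slowly that $\nu_k=o(h_k)$. Since
$\ell_k/h_k=\delta_k^{1-\theta}\to0$, Lemma~\ref{lem:fast} applies. After extracting a subsequence,
the perturbation is almost surely faster than every $M$, and we use Theorem~\ref{thm:simple}.

For $(ii)$, let $\delta_k\to\infty$ so slowly that $h_k=o(\nu_k)$ and $\ell_k\to0$. Let
$\tilde\gamma_k$ be the piecewise affine interpolation of $\gamma_k$ with mesh $\ell_k$. Then
$$
 \mathbb E|\gamma_k(t)-\tilde\gamma_k(t)|\le Ch_k=o(\nu_k),\qquad
 \mathbb E|\tilde\gamma_k'(t)|\le C\delta_k^{\theta-1}\to0 .
$$
After extracting a subsequence, the perturbation almost surely has speed at most $0$, and we use
Theorem~\ref{thm:two}.
\end{proof}

\subsection{A quadratic example}

We finish with an example in which the limits above are distinct. Take $N=1$, $\lambda=1$,
$f(x)=2\min\{|x|,1\}$ and
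$$
 H_1(x,p)=\tfrac12p^2-p-f(x),\qquad H_2(x,p)=\tfrac12p^2+p-f(x).
$$
Then $L_1=\frac12(v-1)^2+f$ and $L_2=\frac12(v+1)^2+f$. We claim that
$$
 U^\eta(0)=c_\eta:=\tfrac12\big((1-\eta)^+\big)^2 .
$$
The constant trajectory with $\mu_1=\mu_2=1/2$ and $v_1=-v_2=\min\{\eta,1\}$ has cost $c_\eta$.
Conversely, let $\phi(x)=c_\eta+\min\{|x|,1\}$. It satisfies $\phi+H_i(x,\phi')\le0$ for
$|x|\ne0,1$. At $|x|=1$ every control costs at least $2\ge\phi$, and at $x=0$ every $\eta$-control
costs at least $c_\eta=\phi(0)$. Hence $(e^{-t}\phi(X))'\ge-e^{-t}l(X,a)$ a.e.\ along every
trajectory admissible for $U^\eta$, and $U^\eta\ge\phi$.

So with the interface at rest, the viscous solutions tend to $1/2$ at the origin. If it vibrates at
speed $\eta\le1$ with an amplitude much larger than $\nu$, they tend to $(1-\eta)^2/2$. Under
Brownian noise with $\nu=o(\e^2)$, they tend to $0$.

\end{document}
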